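\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title[Karlin's rate with persistent exploration]{Karlin's rate for fictitious play and exponential weights with persistent exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two players use fictitious play, or exponential weights with a fixed learning rate, in a zero-sum matrix game. The convergence rate $T^{-1/2}$ conjectured by Karlin fails for noiseless fictitious play, and has been established for such dynamics only in special games. We prove that arbitrarily weak persistent randomness gives this rate in every game, up to a factor $\sqrt{\ln T}$. In expectation the factor disappears if the equilibrium is unique. The randomness may come from uniform exploration, in which case the target is the game with the corresponding lower bounds on probabilities. It may also come from Gaussian noise in the payoffs, in which case the target is the original game and any regularizer is allowed. For stochastic multiplicative weights with no added randomness we obtain the rate $(\ln T/T)^{1/3}$ in every game.
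\end{abstract}
\subjclass[2020]{91A26, 68Q32, 94A17}
\keywords{Fictitious play, multiplicative weights, fixed learning rate, Karlin's conjecture, persistent exploration, entropy}

\maketitle

\section{Problem description}
\label{sec:1}
A simple way to learn in a repeated game is to keep a score for each action, equal to the total payoff that this action would have earned so far. In fictitious play \cite{brown} a player takes an action with the best score. In the exponential (or multiplicative) weights algorithm the probability of an action is proportional to the exponential of its score multiplied by a learning rate $\eta$. If $\eta$ is of order $T^{-1/2}$, where $T$ is the horizon, then the regret is $O(\sqrt T)$ against any opponent, and in a zero-sum game the average strategies have duality gap $O(T^{-1/2})$ \cite{freund}. We are concerned with a fixed $\eta$, including the value $\eta=\infty$, which corresponds to fictitious play. These rules can have linear regret, so any rate of convergence has to come from the interaction of the two learners.

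Robinson \cite{robinson} proved that fictitious play converges in every $m\times n$ zero-sum game. Her proof gives the rate $T^{-1/(m+n-2)}$ \cite{shapiro}, and Karlin \cite{karlin} conjectured that the true rate is $T^{-1/2}$. Daskalakis and Pan \cite{daskalakis} disproved this for adversarial tie-breaking. Wang \cite{wang} found a $10\times10$ game with the lower bound $\Omega(T^{-1/3})$ and no ties after the first step. Karlin's rate does hold for diagonal matrices with lexicographic tie-breaking \cite{abernethy}, and for symmetric learning in weighted rock-paper-scissors games \cite{lazarsfeld}.

Bailey and Piliouras \cite{bailey2019} raised the same question for regularized learning with a fixed rate. They proved the bound $T^{-1/2}$ for gradient descent in $2\times2$ games and suggested that it extends to larger games and other regularizers. For gradient descent with large steps it was extended to weighted rock-paper-scissors games in \cite{lazarsfeld}. Bailey, Nagarajan and Piliouras \cite{bailey2021} studied stochastic multiplicative weights, where the players sample their actions, and observed regret of order $\sqrt T$ in experiments. Stochastic approximation gives convergence for many such randomized dynamics \cite{leslie}, but no rate. Devroye, Lugosi and Neu \cite{devroye} showed that adding random walks to the scores gives regret $O(\sqrt T)$ against an oblivious opponent. Their analysis does not cover self-play, where the opponent reacts to the accumulated noise.

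The problem is thus whether randomized learning with a fixed rate attains Karlin's rate in all zero-sum games. To our knowledge, no bound with an exponent independent of the size of the game was known for these dynamics.

We give a positive answer when the randomness is persistent. The main result, Theorem \ref{th:2}, concerns players who choose a uniformly random action with an arbitrarily small fixed probability. It gives the almost sure rate $\sqrt{\ln T/T}$ in the correspondingly restricted game, and the exact order $T^{-1/2}$ in expectation if its equilibrium is unique. Theorem \ref{th:3} gives the same upper bounds in expectation for the original game and any regularizer, when the payoffs are observed with arbitrarily small Gaussian noise. For the unmodified dynamics of \cite{bailey2021} we prove the rate $(\ln T/T)^{1/3}$ in every game (Theorem \ref{th:4}). This last bound falls short of the rate observed there.

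The proofs use the fact that a step of learning in a zero-sum game is injective. Hence the randomness of past rounds is never erased, while the entropy of the state grows only logarithmically. This prevents the players from changing their strategies often. A related property, the expansion of volume by fixed-rate learning, was found by Cheung and Piliouras \cite{cheung}, who used it to prove instability. The control of shifts of a distribution by entropy increments comes from the theory of random walks \cite{kaimanovich,benjamini}. Reconstructing a run from its final state is the device of entropy compression \cite{moser}, and the logarithm is removed by an argument of Nash \cite{nash}.

\section{Matrix games and learning with a fixed rate}
\label{sec:2}
Let $A\in[0,1]^{m\times n}$, where $m,n\ge2$, and put $k=m+n$. Denote by $e_i$ the unit vectors and by $a_j=Ae_j$ the columns of $A$. The row player maximizes $\langle x,Ay\rangle$ over the simplex $X\subset\mathbb R^m$, and the column player minimizes it over the simplex $Y\subset\mathbb R^n$. For $\varepsilon\in[0,1)$ the restricted game has the strategy sets
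$$X_\varepsilon=\{x\in X:x_i\ge\varepsilon/m\text{ for all }i\},\qquad Y_\varepsilon=\{y\in Y:y_j\ge\varepsilon/n\text{ for all }j\}.$$
Its duality gap
$$\gap_\varepsilon(x,y)=\max_{x'\in X_\varepsilon}\langle x',Ay\rangle-\min_{y'\in Y_\varepsilon}\langle x,Ay'\rangle$$
is non-negative on $X_\varepsilon\times Y_\varepsilon$ and vanishes there exactly at the equilibria. We write $\gap=\gap_0$. Clearly, $\gap\le\gap_\varepsilon+2\varepsilon$.

The letters $c,C$ denote positive constants, which may depend on the game and on the parameters of the algorithm, but not on time. The norm $|\cdot|$ is Euclidean. Since $\gap_\varepsilon$ is a maximum of finitely many linear functions, in the case of a unique equilibrium $z^*$ we have
\begin{equation}\label{2.1}
\gap_\varepsilon(z)\ge c|z-z^*|,\qquad z\in X_\varepsilon\times Y_\varepsilon.
\end{equation}

For $\eta\in(0,\infty)$ and a vector $u$ put
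$$\Phi_\eta(u)=\frac1\eta\ln\sum_i e^{\eta u_i},\qquad P_\eta(u)=\nabla\Phi_\eta(u)=\left(\frac{e^{\eta u_i}}{\sum_l e^{\eta u_l}}\right)_i.$$
Let $\Phi_\infty(u)=\max_i u_i$ and $P_\infty(u)=e_i$, where $i$ is the smallest maximizing index. In both cases $P_\eta(u)$ is a subgradient of the convex function $\Phi_\eta$.

Fix $\eta\in(0,\infty]$ and $\varepsilon\in[0,1)$. Denote by $i_t,j_t$ the actions in round $t\ge0$. The state $Z_t=(N_t,M_t)$ and the scores are
$$N_t=\sum_{s<t}e_{i_s},\quad M_t=\sum_{s<t}e_{j_s},\qquad u_t=AM_t,\quad v_t=-A^\top N_t.$$
Put $p_t=P_\eta(u_t)$ and $q_t=P_\eta(v_t)$. Given the past, the actions $i_t,j_t$ are independent with the distributions
\begin{equation}\label{2.2}
x_t=(1-\varepsilon)p_t+\frac\varepsilon m\mathbf 1,\qquad y_t=(1-\varepsilon)q_t+\frac\varepsilon n\mathbf 1.
\end{equation}
The case $\varepsilon>0$ is persistent exploration in the sense of \cite{singh}. For $\varepsilon=0$ we get fictitious play if $\eta=\infty$, and stochastic multiplicative weights if $\eta<\infty$. Let $\bar z_T=T^{-1}\sum_{t<T}(x_t,y_t)$. The process $Z_T-T\bar z_T$ is a martingale, and
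\begin{equation}\label{2.3}
\E|Z_T-T\bar z_T|\le\sqrt{2T}.
\end{equation}
For comparison we state the classical bound of \cite{robinson,shapiro}, which is not used below.

\begin{theorem}\label{th:1}
If $\varepsilon=0$ and $\eta=\infty$, then $\gap(\bar z_T)=O(T^{-1/(k-2)})$.
\end{theorem}

Define the regrets
$$R_T=\max_i\sum_{t<T}\langle e_i-p_t,Ae_{j_t}\rangle,\qquad R'_T=\max_j\sum_{t<T}\langle e_{i_t},A(q_t-e_j)\rangle.$$
The vertices of $X_\varepsilon$ are $(1-\varepsilon)e_i+\varepsilon\mathbf 1/m$, and similarly for $Y_\varepsilon$. Therefore
\begin{align}
T\gap_\varepsilon(\bar z_T)&=(1-\varepsilon)\Big(\max_i\sum_{t<T}\langle e_i-p_t,Ay_t\rangle+\max_j\sum_{t<T}\langle x_t,A(q_t-e_j)\rangle\Big)\nonumber\\
&\le(1-\varepsilon)(R_T+R'_T+V_T),\label{2.4}
\end{align}
where
$$V_T=\max_i\sum_{t<T}\langle e_i-p_t,A(y_t-e_{j_t})\rangle+\max_j\sum_{t<T}\langle x_t-e_{i_t},A(q_t-e_j)\rangle.$$
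Each of the $k$ sums in $V_T$ is a martingale whose increments lie in predictable intervals of length $2$. By orthogonality of the increments and the Azuma--Hoeffding inequality,
\begin{equation}\label{2.5}
\E V_T\le k\sqrt T,\qquad \Prob\big(V_T>2\sqrt{2TL}\big)\le ke^{-L},\quad L>0.
\end{equation}

It remains to estimate the regrets. We treat only $R_T$, since the column player is the row player for the matrix $(1-A_{ij})^\top$. By convexity, $\Phi_\eta(u_{t+1})-\Phi_\eta(u_t)\le\langle p_{t+1},a_{j_t}\rangle$. Since $\max_iu_i\le\Phi_\eta(u)$ and $\Phi_\eta(0)=\eta^{-1}\ln m$, we get the standard bound
\begin{equation}\label{2.6}
R_T\le\frac{\ln m}\eta+\sum_{t<T}\langle p_{t+1}-p_t,a_{j_t}\rangle.
\end{equation}
Against an arbitrary opponent the last sum need not be $o(T)$. For example, if $A$ is the $2\times2$ identity matrix and $(j_t)=(2,1,2,1,\dots)$, then $R_T$ grows linearly for every $\eta$.

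\section{Karlin's rate for persistent exploration}
\label{sec:3}
We first represent the dynamics by random maps. Let $\xi_t=(\alpha_t,\beta_t,g_t,g'_t)$ be independent copies of a vector $\xi=(\alpha,\beta,g,g')$ with the following independent components. The variable $\alpha$ equals $0$ with probability $1-\varepsilon$ and each of $1,\dots,m$ with probability $\varepsilon/m$. The variable $\beta$ is defined in the same way with $n$ in place of $m$. The coordinates of $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ are independent standard Gumbel variables divided by $\eta$ (they are zero if $\eta=\infty$).

For $(N,M)\in\mathbb Z^m\times\mathbb Z^n$ put
$$F_\xi(N,M)=(N+e_i,M+e_j).$$
Here $i=\alpha$ if $\alpha\ne0$, and otherwise $i$ is the smallest index of a maximal coordinate of $AM+g$. The index $j$ is determined in the same way by $\beta$ and $-A^\top N+g'$. The maximizer of $u+g$ has the distribution $P_\eta(u)$, so we may assume that $Z_{t+1}=F_{\xi_t}(Z_t)$.

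\begin{lemma}\label{lem:1}
The map $F_\xi$ is injective for every value of $\xi$.
\end{lemma}
\begin{proof}
Suppose that the states $(N,M)$ and $(N',M')$ produce the actions $(i,j)$ and $(i',j')$, and that
$$N+e_i=N'+e_{i'},\qquad M+e_j=M'+e_{j'}.$$
If $i=i'$, then $N=N'$, whence $j=j'$ and $M=M'$. The case $j=j'$ is symmetric. So assume that $i\ne i'$ and $j\ne j'$. Then $\alpha=\beta=0$ and
$$\langle e_i-e_{i'},AM+g\rangle\ge0\ge\langle e_i-e_{i'},AM'+g\rangle.$$
One of these inequalities is strict, since the larger of the indices $i,i'$ cannot win a tie. Hence
$$0<\langle e_i-e_{i'},A(M-M')\rangle=-\langle e_i-e_{i'},A(e_j-e_{j'})\rangle.$$
The same argument for the column player gives
$$0<\langle e_j-e_{j'},-A^\top(N-N')\rangle=\langle e_i-e_{i'},A(e_j-e_{j'})\rangle,$$
which is a contradiction.
\end{proof}

We use basic facts of information theory from \cite{cover}. Let $h_t=H(Z_t)$ be the Shannon entropy of the state and $\Delta_t=h_{t+1}-h_t$. The state $Z_t$ is determined by the first $m-1$ coordinates of $N_t$ and the first $n-1$ coordinates of $M_t$. So it takes at most $(t+1)^{k-2}$ values, and
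\begin{equation}\label{3.1}
\sum_{t<T}\Delta_t=h_T\le(k-2)\ln(T+1).
\end{equation}
Since $\xi_t$ is independent of $Z_t$, Lemma \ref{lem:1} gives $H(Z_{t+1}|\xi_t)=H(Z_t)$. Thus $\Delta_t\ge0$ is the mutual information of $Z_{t+1}$ and $\xi_t$. By the data processing and Pinsker inequalities, for any disjoint events $E_l\in\sigma(\xi_t)$ of positive probability,
\begin{equation}\label{3.2}
2\sum_l\Prob(E_l)\TV\big(\operatorname{Law}(Z_{t+1}|E_l),\operatorname{Law}(Z_{t+1})\big)^2\le\Delta_t.
\end{equation}
Here $\TV\in[0,1]$ is the total variation distance. For random variables it means the distance between their laws.

\begin{lemma}\label{lem:2}
Let $\varepsilon>0$, $T\ge1$ and $L\ge1$. Then
\begin{gather}
\Prob\Big(R_T>\frac{\ln m}\eta+6n\sqrt{TL/\varepsilon}\Big)\le\big((T+1)^{k-2}+1\big)e^{-L},\label{3.3}\\
\E R_T\le\frac{\ln m}\eta+n+\frac n{\sqrt{2\varepsilon}}\sum_{t<T}\sqrt{\Delta_t}.\label{3.4}
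\end{gather}
\end{lemma}
\begin{proof}
Put $f_j(u)=\langle P_\eta(u),a_j\rangle\in[0,1]$. By monotonicity of subgradients, $f_j(u+a_j)\ge f_j(u)$ for every $j$. Therefore
$$\langle p_{t+1}-p_t,a_{j_t}\rangle=f_{j_t}(u_t+a_{j_t})-f_{j_t}(u_t)\le\sum_{j=1}^n\big(f_j(u_t+a_j)-f_j(u_t)\big).$$
The differences $f_j(u_{t+1})-f_j(u_t)$ telescope, so (\ref{2.6}) yields
\begin{equation}\label{3.5}
R_T\le\frac{\ln m}\eta+n+\sum_{t<T}U_t,\qquad U_t=\sum_{j=1}^n\big(f_j(u_t+a_j)-f_j(u_{t+1})\big).
\end{equation}

(a) We prove (\ref{3.3}). Put $\chi_{t,j}=I_{\{\beta_t=j\}}-\varepsilon/n$. If $\beta_t=j\ge1$, then $u_{t+1}=u_t+a_j$ and the $j$-th term of $U_t$ vanishes. It follows that
\begin{equation}\label{3.6}
\frac\varepsilon n\sum_{t<T}U_t=\sum_{t<T}\sum_j\chi_{t,j}f_j(u_{t+1})-\sum_{t<T}\sum_j\chi_{t,j}f_j(u_t+a_j)=:\Sigma_1-\Sigma_2.
\end{equation}
For a fixed $b\in[0,1]^n$ the variable $\sum_j\chi_{t,j}b_j$ has mean zero, absolute value at most $1$ and variance at most $\varepsilon$. By Freedman's inequality \cite{freedman}, a sum of $T$ martingale differences with these conditional bounds exceeds $\lambda>0$ with probability at most $\exp(-\lambda^2/(2\varepsilon T+2\lambda/3))$. This is at most $e^{-L}$ for
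$$\lambda=\sqrt{2\varepsilon TL}+2L/3.$$
As $u_t$ depends only on $\xi_0,\dots,\xi_{t-1}$, we get $\Prob(-\Sigma_2>\lambda)\le e^{-L}$.

To estimate $\Sigma_1$ we run the dynamics backwards. Fix a possible value $z$ of $Z_T$ and put $Z^z_T=z$. For $t=T-1,\dots,0$ let $Z^z_t$ be the preimage of $Z^z_{t+1}$ under $F_{\xi_t}$ if there is one, and let $Z^z_t=0$ otherwise. By Lemma \ref{lem:1} this sequence is well defined, and it coincides with $(Z_t)_{t\le T}$ on the event $\{Z_T=z\}$. Let $u^z_t$ be the score of the row player in the state $Z^z_t$. The vector $u^z_{t+1}$ depends only on $\xi_{t+1},\dots,\xi_{T-1}$. Hence, under the unconditioned measure $\Prob$,
$$\Sigma_1^z=\sum_{t<T}\sum_j\chi_{t,j}f_j(u^z_{t+1})$$
is a sum of martingale differences in reversed time, and $\Prob(\Sigma^z_1>\lambda)\le e^{-L}$. Since $\Sigma_1\le\max_z\Sigma_1^z$, we get $\Prob(\Sigma_1>\lambda)\le(T+1)^{k-2}e^{-L}$.

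Outside the two exceptional events, (\ref{3.5}) and (\ref{3.6}) give $R_T\le\eta^{-1}\ln m+n+2n\lambda/\varepsilon$. If $L\le\varepsilon T$, then
$$n+2n\lambda/\varepsilon\le(1+2\sqrt2+4/3)\,n\sqrt{TL/\varepsilon}\le6n\sqrt{TL/\varepsilon}.$$
If $L>\varepsilon T$, then (\ref{3.3}) follows from $R_T\le T$.

(b) Put $\tau_j=\TV(u_t+a_j,u_{t+1})$, so that $\E U_t\le\sum_j\tau_j$. The law of $u_t+a_j$ is the conditional law of $u_{t+1}$ given $\beta_t=j$. By (\ref{3.2}) we have $(2\varepsilon/n)\sum_j\tau_j^2\le\Delta_t$. Hence $\E U_t\le n\sqrt{\Delta_t/(2\varepsilon)}$, and (\ref{3.4}) follows from (\ref{3.5}).
\end{proof}

The next lemma is a discrete form of the moment bound of Nash \cite{nash}.

\begin{lemma}\label{lem:3}
Let $d>0$, let $(h_t)_{t\ge1}$ be a non-decreasing sequence, and let $G_t\in[0,\infty)$. Assume that for all $t\ge1$
$$\frac d2\ln t-C\le h_t\le d\ln(1+G_t)+C,\qquad G_t\le C\sqrt t+C\sum_{s=1}^{t-1}\sqrt{h_{s+1}-h_s}.$$
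Then $G_t=O(\sqrt t)$.
\end{lemma}
\begin{proof}
Fix $T$ and put $K=\max_{1\le t\le T}(1+G_t)/\sqrt t\ge1$. If $2^l\le t\le\min(2^{l+1},T)$, then $h_t-h_{2^l}\le d\ln K+C$. The Cauchy--Schwarz inequality on dyadic blocks gives, for $t\le T$,
$$\sum_{s=1}^{t-1}\sqrt{h_{s+1}-h_s}\le\sum_{l\ge0:\,2^l<t}2^{l/2}\sqrt{d\ln K+C}\le C\sqrt{t(1+\ln K)}.$$
Thus $K\le C\sqrt{1+\ln K}$, and $K$ is bounded uniformly in $T$.
\end{proof}

\begin{theorem}\label{th:2}
Let $A\in[0,1]^{m\times n}$, $\eta\in(0,\infty]$, $\varepsilon\in(0,1)$, and let the players use (\ref{2.2}).

\textup{(a)} For any $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\gap_\varepsilon(\bar z_T)\le\frac{\ln(mn)}{\eta T}+7k\sqrt{\frac{k\ln(T+1)+\ln(1/\delta)}{\varepsilon T}}.$$
In particular, $\gap_\varepsilon(\bar z_T)=O(\sqrt{\ln T/T})$ almost surely.

\textup{(b)} If the restricted game has a unique equilibrium $z^*$, then for all large $T$
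$$\frac c{\sqrt T}\le\E\left|\frac{Z_T}T-z^*\right|\le\frac C{\sqrt T},\qquad \E\gap_\varepsilon(\bar z_T)\le\frac C{\sqrt T}.$$
\end{theorem}
\begin{proof}
(a) Take $L=k\ln(T+1)+\ln(1/\delta)$. Apply (\ref{3.3}) to both players and (\ref{2.5}) to $V_T$. Since $k\ge4$, the exceptional events have total probability at most
$$\big(2(T+1)^{k-2}+2+k\big)e^{-L}\le(T+1)^ke^{-L}=\delta.$$
The bound now follows from (\ref{2.4}) and $2\sqrt2\le k$. For the almost sure statement take $\delta=(T+1)^{-2}$ and use the Borel--Cantelli lemma.

(b) We verify the conditions of Lemma \ref{lem:3} for $d=k-2$ and $G_t=\E|Z_t-tz^*|$. The upper bound for $G_t$ follows from (\ref{2.1}), (\ref{2.3}), (\ref{2.4}), (\ref{2.5}) and (\ref{3.4}).

Let $Q\in\mathbb Z^d$ consist of the $d$ coordinates which determine $Z_t$. A real random variable with mean absolute deviation $b$ from some point has differential entropy at most $\ln(2eb)$. We apply this to each coordinate of $Q$ plus an independent variable uniform on $(-1/2,1/2)$, and obtain $h_t\le d\ln(1+G_t)+C$.

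Let us prove the lower bound for $h_t$. The law of $Z_t+(e_i,e_j)$ is the conditional law of $Z_{t+1}$ given $(\alpha_t,\beta_t)=(i,j)$. By (\ref{3.2}), it is within $C\sqrt{\Delta_t}$ of the law of $Z_{t+1}$. Comparing the pairs $(i,n)$ and $(m,j)$ with $(m,n)$, we get
$$\TV(Q+e_l,Q)\le C\sqrt{\Delta_t},\qquad l=1,\dots,d.$$
Any distribution $\pi$ on $\mathbb Z$ satisfies
$$e^{-H(\pi)}\le\max_s\pi(s)\le\frac12\sum_s|\pi(s+1)-\pi(s)|.$$
Apply this to the conditional law of $Q_l$ given the other coordinates $Q_{-l}$. The average of the right-hand side is $\TV(Q+e_l,Q)$. By the chain rule and Jensen's inequality,
$$h_t\ge\sum_{l=1}^dH(Q_l|Q_{-l})\ge-\sum_{l=1}^d\ln\TV(Q+e_l,Q)\ge-d\ln\big(C\sqrt{\Delta_t}\big).$$
Consequently,
$$e^{2h_{t+1}/d}-e^{2h_t/d}\ge\frac2d\,\Delta_te^{2h_t/d}\ge c,$$
and $h_t\ge(d/2)\ln t-C$.

Lemma \ref{lem:3} gives $G_T\le C\sqrt T$, and the two bounds for $h_T$ give $1+G_T\ge c\sqrt T$. The estimate of the gap follows from (\ref{2.3}) and the Lipschitz property of $\gap_\varepsilon$.
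\end{proof}

Suppose, for example, that the original game has a unique equilibrium $z^*=(x^*,y^*)$, and that $x^*_i>\varepsilon/m$, $y^*_j>\varepsilon/n$ for all $i,j$. Then $z^*$ is the only equilibrium of the restricted game. Indeed, if $(x,y)$ is such an equilibrium, then the relative interior point $x^*$ is a best reply to $y$ in $X_\varepsilon$. So all coordinates of $Ay$ equal the value of the game, and $y=y^*$. Similarly, $x=x^*$. By Theorem \ref{th:2} and (\ref{2.1}) for the original game, $\E\gap(Z_T/T)$ is of exact order $T^{-1/2}$. In this case exploration introduces no bias.

\section{Karlin's rate for noisy payoffs}
\label{sec:4}
Now let the randomness come from the observations. Put $\psi(x,y)=\psi_1(x)+\psi_2(y)$, where $\psi_1,\psi_2$ are continuous convex functions on $X,Y$, and let $D=\max\psi-\min\psi$. The linear map $S(x,y)=(Ay,-A^\top x)$ of $\mathbb R^k$ is skew-symmetric. In this section the scores $W_t=(u_t,v_t)$ and the strategies $z_t=(x_t,y_t)$ are defined by $W_0=0$ and
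\begin{equation}\label{4.1}
z_t\in\operatorname*{arg\,max}_{z\in X\times Y}\big(\langle z,W_t\rangle-\psi(z)\big),\qquad W_{t+1}=W_t+Sz_t+\sigma\zeta_t.
\end{equation}
Here $\sigma>0$, the vectors $\zeta_t$ are independent standard Gaussian, and the maximizer is a fixed measurable function of $W_t$. Again $\bar z_T=T^{-1}\sum_{t<T}z_t$. The fixed learning rate is absorbed in $\psi$. The zero, entropic and quadratic regularizers give fictitious play, exponential weights and lazy projected gradient descent, respectively.

The function
$$\Psi(w)=\max_{z\in X\times Y}\big(\langle z,w\rangle-\psi(z)\big)=\Psi_1(u)+\Psi_2(v),\qquad w=(u,v),$$
is convex and Lipschitz. For $t\ge1$ the vector $W_t$ has a finite second moment and a bounded smooth positive density $\rho_t$. In particular, $z_t=\nabla\Psi(W_t)$ almost surely. Denote by $h_t=h(W_t)$ the differential entropy and by $J_t=J(W_t)=\E|\nabla\ln\rho_t(W_t)|^2$ the Fisher information.

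\begin{lemma}\label{lem:4}
For $t\ge1$ we have $h_{t+1}-h_t\ge\sigma^2J_{t+1}/2$ and $h_t\ge(k/2)\ln(2\pi e\sigma^2t)$.
\end{lemma}
\begin{proof}
Put $\Gamma(w)=w+S\nabla\Psi(w)$. We claim that for Borel functions $\varphi\ge0$
\begin{equation}\label{4.2}
\int\varphi(\Gamma(w))\,dw\le\int\varphi(w)\,dw.
\end{equation}
Suppose first that $\Psi$ is smooth. If $\Gamma(w)=\Gamma(w')$, then $\langle w-w',\nabla\Psi(w)-\nabla\Psi(w')\rangle=0$ by skew-symmetry. By convexity, $\nabla\Psi(w)$ is then a subgradient at $w'$. So the two gradients coincide, and $w=w'$. Furthermore, with $B=\nabla^2\Psi(w)$,
$$\det(I+SB)=\det(I+B^{1/2}SB^{1/2})\ge1,$$
since $B^{1/2}SB^{1/2}$ is skew-symmetric (cf.\ \cite{cheung}). A change of variables gives (\ref{4.2}). In general, the mollifications of $\Psi$ are smooth and convex, and their gradients converge to $\nabla\Psi$ almost everywhere. Fatou's lemma gives (\ref{4.2}) for continuous $\varphi\ge0$ with compact support, and hence for all Borel $\varphi\ge0$.

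By (\ref{4.2}), the vector $W'_t=\Gamma(W_t)$ has a bounded density $\rho'_t$. By Jensen's inequality and (\ref{4.2}),
$$h(W'_t)-h(W_t)=-\E\ln\frac{\rho'_t(\Gamma(W_t))}{\rho_t(W_t)}\ge-\ln\int\rho'_t(\Gamma(w))\,dw\ge0.$$
We use three classical facts \cite{stam,cover}. The derivative of $s\mapsto h(W'_t+\sqrt s\zeta_t)$ equals $J(W'_t+\sqrt s\zeta_t)/2$ (de Bruijn's identity), and this derivative is non-increasing. Hence $h_{t+1}-h(W'_t)\ge\sigma^2J_{t+1}/2$, which proves the first assertion. The entropy power inequality
$$e^{2h_{t+1}/k}\ge e^{2h(W'_t)/k}+2\pi e\sigma^2$$
and the equality $e^{2h_1/k}=2\pi e\sigma^2$ give the second one.
\end{proof}

\begin{theorem}\label{th:3}
For the dynamics (\ref{4.1}), any $A\in[0,1]^{m\times n}$ and any $T\ge1$,
$$\E\gap(\bar z_T)\le\frac{1+D}T+\left(\frac{k^2}\sigma+4\sigma\sqrt k\right)\sqrt{\frac{1+\ln(T+T/\sigma)}T}.$$
If the game has a unique equilibrium, then $\E\gap(\bar z_T)=O(T^{-1/2})$.
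\end{theorem}
\begin{proof}
(a) We have $\gap(z)=\max_{z'\in X\times Y}\langle z',Sz\rangle$ and $TS\bar z_T=W_T-\sigma\sum_{t<T}\zeta_t$. Since $|z'|\le\sqrt2$,
$$T\,\E\gap(\bar z_T)\le\E\Psi(W_T)-\Psi(0)+D+\sigma\sqrt{2kT}.$$
We split each increment of $\Psi$ at the point $W'_t=W_t+Sz_t$.

Clearly, $\Psi(W'_0)-\Psi(0)\le\gap(z_0)\le1$. For $t\ge1$ consider the non-negative convex function
$$b(a)=\Psi_1(u_t+a)-\Psi_1(u_t)-\langle x_t,a\rangle,$$
and put $f_j(u)=\langle\nabla\Psi_1(u),a_j\rangle\in[0,1]$. Almost surely,
$$b(Ay_t)\le\sum_jb(a_j)\le\sum_j\big(f_j(u_t+a_j)-f_j(u_t)\big).$$
For any fixed vector $w$,
$$\TV(W_t+w,W_t)\le\frac12\int|\langle w,\nabla\rho_t\rangle|\le\frac12|w|\sqrt{J_t}.$$
Therefore $\E b(Ay_t)\le n\sqrt{mJ_t}/2$. We add the analogous bound for the column player. The linear terms cancel, since $\langle z_t,Sz_t\rangle=0$, and we get
$$\E\big(\Psi(W'_t)-\Psi(W_t)\big)\le\frac12k^{3/2}\sqrt{J_t},\qquad t\ge1.$$

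Differentiation of the Gaussian convolution gives $\E(\sigma\zeta_t|W_{t+1})=-\sigma^2\nabla\ln\rho_{t+1}(W_{t+1})$. So, by convexity,
$$\E\big(\Psi(W_{t+1})-\Psi(W'_t)\big)\le\E\langle\nabla\Psi(W_{t+1}),\sigma\zeta_t\rangle\le\sigma^2\sqrt{2J_{t+1}},\qquad t\ge0.$$
Summation yields
\begin{equation}\label{4.3}
T\,\E\gap(\bar z_T)\le1+D+\sigma\sqrt{2kT}+\Big(\frac12k^{3/2}+\sqrt2\sigma^2\Big)\sum_{t=1}^T\sqrt{J_t}.
\end{equation}
Each coordinate of $W_T$ has $L^2$-norm at most $T+\sigma\sqrt T$. As Gaussian laws maximize the entropy for a given second moment, $h_T-h_1\le k\ln(T+T/\sigma)$. By Lemma \ref{lem:4} and the equality $J_1=k/\sigma^2$,
$$\sum_{t=1}^TJ_t\le\frac{2k}{\sigma^2}\big(1+\ln(T+T/\sigma)\big).$$
The first assertion follows from (\ref{4.3}) and the Cauchy--Schwarz inequality.

(b) Let $z^*$ be the unique equilibrium and $G_t=t\,\E\gap(\bar z_t)+\sqrt t$. By (\ref{2.1}) we have $\E|W_t-tSz^*|\le CG_t$, whence $h_t\le k\ln(1+G_t)+C$. The other conditions of Lemma \ref{lem:3}, with $d=k$, follow from Lemma \ref{lem:4} and (\ref{4.3}). Thus $G_T=O(\sqrt T)$.
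\end{proof}

\section{Exponential weights without forced exploration}
\label{sec:5}
We return to the dynamics (\ref{2.2}) and the notation of Section \ref{sec:3}, now with $\varepsilon=0$ and $\eta<\infty$. A player then randomizes appreciably only when two leading scores are close. For $z=(N,M)\in\mathbb Z^k$ put
$$p(z)=P_\eta(AM),\qquad q(z)=P_\eta(-A^\top N),\qquad\rho_t(z)=\Prob(Z_t=z).$$
With a pair of rows $i\ne i'$ we associate
\begin{equation}\label{5.1}
\omega=(e_i-e_{i'},0),\qquad\kappa_j=A_{ij}-A_{i'j},\qquad\nu_t(z)=p_i(z)p_{i'}(z)\rho_t(z).
\end{equation}
The shift $z\mapsto z+\omega$ preserves $p(z)$ and subtracts $\kappa_j$ from the score of the column $j$.

\begin{lemma}\label{lem:5}
For any pair $i\ne i'$ and any $t\ge0$,
$$\sum_z\Big(\sqrt{\nu_t(z+\omega)}-\sqrt{\nu_t(z)}\Big)^2\le2e^{2\eta}\Delta_t.$$
\end{lemma}
\begin{proof}
Let $K(z,w)=\Prob(F_\xi(z)=w)$. By Lemma \ref{lem:1}, $\sum_zK(z,w)\le1$. Using this and the inequality $-\ln s\ge2(1-\sqrt s)$, we get
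\begin{align*}
\Delta_t=-\E\ln\frac{\rho_{t+1}(Z_{t+1})}{\rho_t(Z_t)}&\ge2-2\sum_{z,w}K(z,w)\sqrt{\rho_t(z)\rho_{t+1}(w)}\\
&\ge\sum_{z,w}K(z,w)\Big(\sqrt{\rho_t(z)}-\sqrt{\rho_{t+1}(w)}\Big)^2.
\end{align*}
For given $z$ and $j$ take $w=z+(e_i,e_j)$. Both
$$K(z,w)=p_i(z)q_j(z)\quad\text{and}\quad K(z+\omega,w)=p_{i'}(z)q_j(z+\omega)$$
are at least $e^{-2\eta}p_i(z)p_{i'}(z)q_j(z)$. Hence
$$q_j(z)\Big(\sqrt{\nu_t(z+\omega)}-\sqrt{\nu_t(z)}\Big)^2\le2e^{2\eta}\sum_{z'\in\{z,z+\omega\}}K(z',w)\Big(\sqrt{\rho_t(z')}-\sqrt{\rho_{t+1}(w)}\Big)^2.$$
It remains to sum over $z$ and $j$, noting that each pair $(z',w)$ occurs at most once.
\end{proof}

\begin{theorem}\label{th:4}
Let $\varepsilon=0$. For any $A\in[0,1]^{m\times n}$ and $\eta\in(0,\infty)$ there is a constant $C$ such that the dynamics (\ref{2.2}) satisfies
$$\E\gap(\bar z_T)\le C\left(\frac{\ln(T+1)}T\right)^{1/3},\qquad T\ge1.$$
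\end{theorem}
\begin{proof}
By (\ref{2.4})--(\ref{2.6}) and symmetry, it suffices to show that
$$B:=\E\sum_{t<T}\langle p_{t+1}-p_t,a_{j_t}\rangle\le CT^{2/3}\ln^{1/3}(T+1).$$

(a) We compare $e_{j_t}$ with a slowly varying strategy. Take $r\ge1$. The constants below do not depend on $r$. Put $\tilde q(z)=P_{1/r}(-A^\top N)$ and $\tilde q_t=\tilde q(Z_t)$. The increments of $v_t$ lie in $[-1,0]^n$, so $\|\tilde q_{t+1}-\tilde q_t\|_1\le1/r$. Summation by parts gives
\begin{equation}\label{5.2}
\sum_{t<T}\langle p_{t+1}-p_t,A\tilde q_t\rangle\le1+\frac Tr.
\end{equation}

For $p=P_\eta(u)$ and any $b\in\mathbb R^m$,
\begin{equation}\label{5.3}
\langle P_\eta(u+a_j)-P_\eta(u),b\rangle=\sum_{i<i'}p_ip_{i'}\,\frac{e^{\eta A_{ij}}-e^{\eta A_{i'j}}}{\sum_lp_le^{\eta A_{lj}}}\,(b_i-b_{i'}).
\end{equation}
In the notation (\ref{5.1}), the fraction equals $\kappa_j$ times a number in $[\eta e^{-\eta},\eta e^\eta]$. Taking $b=a_j$, we obtain for each pair $i<i'$
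\begin{equation}\label{5.4}
\sum_{t<T}\sum_z\nu_t(z)\sum_{j:\,\kappa_j\ne0}q_j(z)\le CB.
\end{equation}
Now take $b=a_j-A\tilde q(z)$, so that $b_i-b_{i'}=\sum_l\tilde q_l(z)(\kappa_j-\kappa_l)$. From (\ref{5.2}) and (\ref{5.3}) we get
\begin{equation}\label{5.5}
B\le1+\frac Tr+C\sum_{i<i'}\ \sum_{j,l:\ \kappa_j\ne0,\ \kappa_l\ne\kappa_j}\ \sum_{t<T}\sum_z\nu_t(z)q_j(z)\tilde q_l(z).
\end{equation}

(b) Fix $i,i',j,l$ in (\ref{5.5}). Interchanging $i$ and $i'$ if necessary, we may assume that $\kappa_j>0$. Put $q_+=\sum_{j':\,\kappa_{j'}>0}q_{j'}$. Partition $\mathbb Z^k$ into lines $\{z+s\omega:s\in\mathbb Z\}$, and regard $\nu_t,q,\tilde q$ on a given line as functions of $s$.

The score of $j$ minus the score of $l$ is an affine function $\theta(s)$ with the non-zero slope $\kappa_l-\kappa_j$. If $\theta(s)\le0$, then $q_j(s)\le e^{-\eta|\theta(s)|}$. If $\theta(s)>0$, then $\tilde q_l(s)\le e^{-|\theta(s)|/r}$. Therefore
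\begin{equation}\label{5.6}
\sum_s\sqrt{q_j(s)}\,\tilde q_l(s)\le Cr.
\end{equation}

As $s$ increases, the scores with $\kappa_{j'}>0$ decrease and the other scores do not. So $q_+(s)$ is non-increasing. Since $\nu_t$ has finite support,
\begin{align*}
\sqrt{q_+(s)}\,\nu_t(s)&\le\sqrt{q_+(s)}\sum_{s'\le s}|\nu_t(s')-\nu_t(s'-1)|\\
&\le\sum_{s'\le s}\Big|\sqrt{\nu_t(s')}-\sqrt{\nu_t(s'-1)}\Big|\Big(\sqrt{(q_+\nu_t)(s')}+\sqrt{(q_+\nu_t)(s'-1)}\Big).
\end{align*}
We apply the Cauchy--Schwarz inequality to the last sum. Together with $q_j\le q_+$ and (\ref{5.6}), this gives
$$\sum_s\nu_t(s)q_j(s)\tilde q_l(s)\le Cr\Big(\sum_s\big(\sqrt{\nu_t(s)}-\sqrt{\nu_t(s-1)}\big)^2\Big)^{1/2}\Big(\sum_sq_+(s)\nu_t(s)\Big)^{1/2}.$$

Sum over all lines and over $t<T$, and use the Cauchy--Schwarz inequality again. By Lemma \ref{lem:5} and (\ref{5.4}), the result is at most $Cr\sqrt{h_TB}$. Thus (\ref{5.5}) becomes
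$$B\le1+\frac Tr+Cr\sqrt{h_TB}\le1+\frac Tr+\frac B2+\frac{C^2r^2h_T}2.$$
Since $B\le T$ is finite, the required bound follows from (\ref{3.1}) with $r=(T/\ln(T+1))^{1/3}$.
\end{proof}

We do not know whether the exponent $1/3$ in Theorem \ref{th:4} can be replaced by $1/2$. The method also gives no information on the noiseless case $\sigma=0$ of (\ref{4.1}), where no entropy is produced. For $\psi=0$, the example of \cite{wang} shows that the noise in Theorem \ref{th:3} cannot be dropped.

\end{document}
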